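\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cD}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\AM}{\mathcal H^{\mathrm{AM}}_n}
\newcommand{\mB}{\mathrm m^{\mathrm B}_{\AM}}
\newcommand{\proofref}[1]{\noindent\textit{Proof: Appendix~\ref{#1}.}\par\medskip}
\newcommand{\role}[1]{\par\noindent\textit{Role in the argument.} #1\par}

\title{Bandit Multiclass PAC Learning:\\A Short Proof of the Confidence Direct Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
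\maketitle

\begin{abstract}
Why must a bandit learner sometimes pay for confidence once per candidate group? Zhang, Yang and Wang exhibited this effect on the affine multiplexer, a class with $n$ groups whose sample complexity is $\Theta((n\min\{n,\ln(1/\delta)\}+\ln(1/\delta))/\eps)$. We give a short, self-contained proof of their theorem. The lower bound follows the potential $\sum_g\ln(n+s_g)$, where $s_g$ counts the surviving hypotheses of group $g$. One round lowers it by at most $8\eps$ in expectation, and Jensen's inequality turns this into the direct sum. The upper bound uses a single learner, which guesses uniformly among the labels that are still possible. The proof covers adaptive, randomized and improper learners, holds for every $n\ge1$, and improves both constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
A bandit learner is never shown a label. It guesses one for each training instance and is told whether the guess was right. From these answers it must produce, with probability at least $1-\delta$, a classifier of error at most $\eps$.

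The PAC version of this problem is due to \citet{DSBS11}. \citet{HMMS26} characterized its sample complexity for nontrivial classes, up to logarithmic factors, by the bandit DS dimension $B$. They asked whether $O((B+L)/\eps)$ rounds always suffice, where $L=\ln(1/\delta)$. \citet{ZYW26} answered in the negative by determining the sample complexity $\mB$ of a class $\AM$ with $B=2n-1$, the affine multiplexer. Put
\[
\Psi_n(L)=n\min\{n,L\}+L.
\]
Their main theorem, the matching confidence profile \citep[Section~5.3]{ZYW26}, states that
\begin{equation}\label{eq:source}
\frac{\Psi_n(L)}{512\eps}\le\mB(\eps,\delta)\le\frac{10\Psi_n(L)}{\eps}
\end{equation}
whenever $n\ge16$ is a multiple of four, $0<\eps\le1/16$ and $0<\delta\le1/4$.

We give a simpler proof of \eqref{eq:source}. It works for all $n\ge1$ and replaces $512$ and $10$ by $64$ and $4$.

\subsection{Main Result and the Route to It}
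The multiplexer consists of $n$ groups of parity functions, and different groups use different labels. A wrong guess affects only the group it names. If that group has $s$ surviving hypotheses, the guess removes exactly half of them, except on at most a $1/s$ fraction of the instances. Both bounds come from this fact.

\textit{First measure progress with a shifted logarithm.}
Give a group with $s$ survivors the potential $\ln(n+s)$. Halving it costs at most $\ln2$. Emptying it costs at most $s/n$, but is possible only with probability at most $1/s$. The size $s$ cancels, and summing over the $n$ groups leaves an expected cost of at most $1+\ln2$ per informative instance. A successful learner must lower the total potential by order $n\min\{n,L\}$ when $n$ is large. This is the direct sum.

\textit{Then guess any label that is still possible.}
A uniform guess among such labels is right with probability at least $1/(2n)$. By halving, it is wrong fewer than $n(n+1)$ times in total. These two estimates give the two arguments of the minimum. After one correct informative guess only two labels remain, so bandit feedback is as good as full feedback.

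\subsection{Relation to Earlier Work}
The class and the rate are due to \citet{ZYW26}, and theirs is the only earlier proof we know. We keep their hard distribution, their run with all-negative answers, and their use of the event that no informative instance appears. That one output can be accurate for only one target is observed in their Appendix~G.4, for a different purpose. The two reasons why the true group is found, a lucky guess or a budget of $n+1$ wrong guesses per group, underlie their two algorithms. Every fact we need is proved below.

Several other ingredients are classical: version spaces \citep{Mitchell77}, halving \citep{Littlestone88}, the union bound for consistent hypotheses \citep{BEHW87}, hard distributions with one heavy point \citep{EHKV89}, and uniform label guessing \citep{DSBS11}. \citet{Long20}, with a correction by \citet{Geneson21}, bounds bandit mistakes from below by always answering ``no'' and counting the surviving linear functions. \citet{BLMMN26} use linear functions and an entropy count for bandit equivalence queries. Logarithmic potentials are also standard. For example, \citet[Section~7]{Li26} combines a shifted logarithm with concavity in an oracle lower bound for thresholds. Our contribution is the groupwise potential with shift $n$, and the observation that one learner attains the whole profile.

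\textit{Comparison of the two proofs.}
The earlier lower bound picks a rank threshold depending on $\delta$. It builds a good event for the whole run, which controls both the number of informative rounds and the union of the low-rank row spaces. It then counts the groups below the threshold, decodes a group from the output, and extends the result beyond an interval of values of $\delta$. The one-round inequality \eqref{eq:drop} and Jensen's inequality replace these steps. The earlier upper bound analyzes two algorithms, proves that their error sets are nested, and uses a coupling to convert mistake bounds into PAC bounds. Ours needs neither nesting nor a conversion. We do not revisit the separate results of \citet{ZYW26} on the anchored dimension, product-block classes and ListCascade.

\textit{Reading route.}
Section~\ref{sec:model} fixes notation and states the one lemma. Section~\ref{sec:main} states the two bounds and the theorem. Appendices~\ref{app:lemma} and~\ref{app:proofs} contain the entire proof.

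\section{Protocol, Construction, and Survivors}\label{sec:model}
Fix $n\ge1$ and let $V=\F_2^n\setminus\{0\}$. The instances are the points of $V$, called \emph{informative}, and one further point $a$, the \emph{anchor}. The labels are $\bot$ and the pairs in $[n]\times\F_2$. The class $\AM$ consists of the $n2^n$ functions
\[
h_{g,\theta}(a)=\bot,\qquad h_{g,\theta}(x)=(g,\langle\theta,x\rangle)\quad(x\in V),
\]
indexed by a \emph{group} $g\in[n]$ and a parameter $\theta\in\F_2^n$.

A target $h^\star\in\AM$ and an instance distribution $\cD$ are hidden from the learner. The instances $x_1,\dots,x_m$ are i.i.d.\ from $\cD$. On seeing $x_t$, the learner guesses a label $\hat y_t$ and gets the answer $b_t=\ind{\hat y_t=h^\star(x_t)}$. Guesses may use the past and an independent random seed. The final output $\hat h$ is any function from instances to labels, and its \emph{risk} is $\cD\{x:\hat h(x)\ne h^\star(x)\}$. The learner is \emph{$(\eps,\delta)$-PAC} if, for all $h^\star$ and $\cD$, the risk exceeds $\eps$ with probability at most $\delta$. The least $m$ admitting such a learner is $\mB(\eps,\delta)$. Throughout,
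\[
0<\eps\le1/16,\qquad 0<\delta\le1/4,\qquad L=\ln(1/\delta),\qquad u=\min\{n,L\}\ge1,
\]
so that $\Psi_n(L)=nu+L$.

A hypothesis $h$ \emph{survives} a record $(x_i,\hat y_i,b_i)_{i\le t}$ if $\ind{\hat y_i=h(x_i)}=b_i$ for all $i\le t$. For the current record, write
\[
S_g=\{\theta:h_{g,\theta}\text{ survives}\}.
\]
A \emph{hit} is a positive answer at an informative instance. In every record we consider, the answer at the anchor is $\ind{\hat y_t=\bot}$, so anchor rounds remove nothing. A negative answer to the guess $(g,b)$ at $x\in V$ intersects $S_g$ with the hyperplane $\langle\theta,x\rangle=1-b$ and leaves the other groups alone. A negative answer to $\bot$ at $x\in V$ removes nothing.

\begin{lemma}[Constant or balanced]\label{lem:split}
After any record without a hit, each nonempty $S_g$ determines a set $C_g\subseteq V$ with
\[
|C_g|\le|V|/|S_g|
\]
and the following property. For $x\in C_g$, the map $\theta\mapsto\langle\theta,x\rangle$ is constant on $S_g$. For $x\in V\setminus C_g$, it takes each value on exactly half of $S_g$.
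\end{lemma}
\proofref{app:lemma}

\section{A Confidence Cost Read from the Survivors}\label{sec:main}

\subsection{Lower-Bound Module: Follow One Potential}
Let $\cD$ be uniform on $V$ with total mass $4\eps$, and put the rest of the mass at $a$. Answer negatively in every informative round. The learner cannot tell the survivors of this run apart, and its output is accurate for at most one of them. Few hypotheses may therefore survive. The potential
\[
\Phi=\sum_{g=1}^n\ln(n+|S_g|)
\]
limits how fast they can be removed.

\begin{proposition}[Lower bounds for every learner]\label{prop:lower}
If a learner using $m$ rounds is $(\eps,\delta)$-PAC for $\AM$, then
\[
m\ge\frac{n}{8\eps}\ln\frac1{\delta+(n+1)2^{-n}}
\qquad\text{and}\qquad
m\ge\frac{3L}{32\eps}.
\]
\end{proposition}
\proofref{app:lower}

The first formula already shows the change of regime. It grows like $nL/\eps$ until $\delta$ reaches about $n2^{-n}$, and then stays at order $n^2/\eps$.

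\subsection{Upper-Bound Module: Guess a Surviving Label}
\textit{The learner.}
In round $t$, guess uniformly from the set $\{h(x_t):h\text{ survives so far}\}$. At the end, output any survivor. This learner is proper, and it uses $\eps$ and $\delta$ only to decide when to stop.

\begin{proposition}[One algorithm for all confidence levels]\label{prop:upper}
With $\lfloor4\Psi_n(L)/\eps\rfloor$ rounds, this learner is $(\eps,\delta)$-PAC for $\AM$.
\end{proposition}
\proofref{app:upper}

\begin{theorem}[Confidence profile]\label{thm:main}
For all $n\ge1$, $0<\eps\le1/16$ and $0<\delta\le1/4$,
\[
\frac{\Psi_n(L)}{64\eps}\le\mB(\eps,\delta)\le\frac{4\Psi_n(L)}{\eps}.
\]
\end{theorem}
\proofref{app:main}

\subsection{What the Profile Recovers}
Theorem~\ref{thm:main} contains \eqref{eq:source}. Its proof also gives the interval form of the earlier lower bound with the original constant, and the negative answer to the additive-rate question.

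\begin{corollary}[Zhang, Yang and Wang]\label{cor:recover}
\textup{(i)} If $n\ge16$ and $\ell=\min\{n/4,\lfloor\log_2(1/\delta)\rfloor-1\}$, then $\mB(\eps,\delta)\ge\lfloor n\ell/(64\eps)\rfloor+1$.

\textup{(ii)} The class $\AM$ has bandit DS dimension $B=2n-1$. Hence no universal constant $C$ makes $C(B+L)/\eps$ an upper bound on the sample complexity of every class.
\end{corollary}
\proofref{app:recover}

\section{Conclusion}
The confidence profile of the multiplexer comes from the identity $|U|\,|U^\perp|=2^n$ for subspaces of $\F_2^n$. The more a learner would gain by emptying a group in one step, the less often it has the chance, and the shifted logarithm makes the two effects cancel. Progress thus costs a constant number of informative instances per halving, separately in each group. Guessing among the surviving labels achieves this rate.

\begin{thebibliography}{11}
\bibitem[Blumer et~al.(1987)]{BEHW87}
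A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Braverman et~al.(2026)]{BLMMN26}
M.~Braverman, R.~Livni, Y.~Mansour, S.~Moran, and K.~Nissim.
Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

\bibitem[Daniely et~al.(2011)]{DSBS11}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle. In \emph{COLT}, 2011.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
A general lower bound on the number of examples needed for learning.
\emph{Information and Computation}, 82(3):247--261, 1989.

\bibitem[Geneson(2021)]{Geneson21}
J.~Geneson.
A note on the price of bandit feedback for mistake-bounded online learning.
\emph{Theoretical Computer Science}, 874:42--45, 2021.

\bibitem[Hanneke et~al.(2026)]{HMMS26}
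S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri.
PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

\bibitem[Li(2026)]{Li26}
X.~Li.
An exponential deterministic--randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196, 2026.

\bibitem[Littlestone(1988)]{Littlestone88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Long(2020)]{Long20}
P.~M. Long.
New bounds on the price of bandit feedback for mistake-bounded online multiclass learning.
\emph{Theoretical Computer Science}, 808:159--163, 2020.

\bibitem[Mitchell(1977)]{Mitchell77}
T.~M. Mitchell.
Version spaces: A candidate elimination approach to rule learning. In \emph{IJCAI}, 1977.

\bibitem[Zhang et~al.(2026)]{ZYW26}
G.~Zhang, Z.~Yang, and X.~Wang.
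Bandit multiclass PAC learning: Structural baselines and a confidence direct sum. arXiv:2609.29694, 2026.
\end{thebibliography}

\appendix
\section{Proof Roadmap}
The table lists all dependencies. No result from the references is used as a premise.
\begin{center}
\begin{tabular}{llll}
\toprule
Result & Content & Uses & Proof\\
\midrule
Lemma~\ref{lem:split} & Constant or balanced & Linear algebra & \ref{app:lemma}\\
Proposition~\ref{prop:lower} & Lower bounds & Lemma~\ref{lem:split}, Jensen & \ref{app:lower}\\
Proposition~\ref{prop:upper} & Upper bound & Lemma~\ref{lem:split}, Markov & \ref{app:upper}\\
Theorem~\ref{thm:main} & Confidence profile & Propositions~\ref{prop:lower} and~\ref{prop:upper} & \ref{app:main}\\
Corollary~\ref{cor:recover} & Earlier consequences & Theorem~\ref{thm:main} and \eqref{eq:nu} & \ref{app:recover}\\
\bottomrule
\end{tabular}
\end{center}

\section{The Linear-Algebraic Foundation}\label{app:lemma}
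\role{The lower bound uses the size of $C_g$. The upper bound uses only the constant-or-balanced alternative.}
\begin{proof}[Proof of Lemma~\ref{lem:split}]
The nonempty set $S_g$ is cut out by affine equations, so it is a coset of a subspace $U$. The map $\theta\mapsto\langle\theta,x\rangle$ is constant on this coset if $x\in U^\perp$ and balanced otherwise. Take $C_g=U^\perp\setminus\{0\}$. Then $|C_g|=2^n/|S_g|-1\le(2^n-1)/|S_g|$.
\end{proof}

\section{Proofs of the Confidence Profile}\label{app:proofs}

\subsection{The Lower Bounds}\label{app:lower}
\role{Both bounds compare the number of survivors of one run with the number that a PAC learner can afford.}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\cD(a)=1-4\eps$ and $\cD(x)=4\eps/|V|$ for $x\in V$. Run the learner on $m$ draws from $\cD$, answering truthfully at $a$ and negatively on $V$. If the record becomes one that no target produces, let the learner continue in any fixed way. Let $Z=\sum_g|S_g|$ be the final number of survivors. Expectations are over the instances and the seed.

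\textit{A PAC learner leaves few survivors.}
Fix the instances and the seed. If $h$ survives, then by induction on the rounds the true interaction with target $h$ coincides with this run. So all surviving targets lead to the same output. Two distinct hypotheses differ on all of $V$ if their groups differ, and on $2^{n-1}>|V|/2$ points otherwise. They thus differ on mass greater than $2\eps$, and no function has risk at most $\eps$ for both. The learner therefore fails on at least $(Z-1)_+=\max\{Z-1,0\}$ targets. Summing the PAC guarantee over all $n2^n$ targets gives
\begin{equation}\label{eq:few}
\E(Z-1)_+\le\delta n2^n.
\end{equation}

\textit{The potential falls slowly.}
Consider one round, with instance $x$ and with $S_g,C_g$ as they stand before it. The potential $\Phi=\sum_g\ln(n+|S_g|)$ changes only if $x\in V$ and the guess names a nonempty group $g$, and then only term $g$ changes. If $x\notin C_g$, the set $S_g$ is halved and this term falls by at most $\ln2$. If $x\in C_g$, it falls by at most $\ln(1+|S_g|/n)\le|S_g|/n$. Whatever the guess,
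\begin{equation}\label{eq:drop}
\Phi_{\mathrm{before}}-\Phi_{\mathrm{after}}
\le\ind{x\in V}\ln2+\sum_{g:\,S_g\ne\emptyset}\ind{x\in C_g}\frac{|S_g|}{n}.
\end{equation}
The instance $x$ is independent of the past, and Lemma~\ref{lem:split} gives $\cD(C_g)\le4\eps/|S_g|$. The expected fall is therefore at most $4\eps(\ln2+1)\le8\eps$.

\textit{Compare the start and the end.}
Initially $\Phi\ge n\ln(2^n)$. Jensen's inequality, applied over the groups and the randomness together, and then \eqref{eq:few} give
\[
n\ln(2^n)-8\eps m
\le\E\Phi_{\mathrm{final}}
\le n\ln\Bigl(n+\frac{\E Z}{n}\Bigr)
\le n\ln\bigl(n+1+\delta2^n\bigr).
\]
This rearranges to the first bound.

\textit{The run may see only the anchor.}
This has probability $(1-4\eps)^m$, and then $Z-1=n2^n-1\ge n2^n/2$. So \eqref{eq:few} gives $(1-4\eps)^m\le2\delta\le e^{-L/2}$. Since $-\ln(1-4\eps)\le4\eps/(1-4\eps)\le16\eps/3$, the second bound follows.
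\end{proof}

\subsection{The Upper Bound}\label{app:upper}
\role{The rounds are split into two blocks for the analysis only. The learner acts the same way in both.}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $h^\star$ and $\cD$, and put $q=\cD(V)$. Every hypothesis has risk at most $q$, so we may assume $q>\eps$. Let
\[
r=\Bigl\lceil\frac{3nu+2L}{\eps}\Bigr\rceil,\qquad
s=\Bigl\lceil\frac{n+3L/2}{\eps}\Bigr\rceil.
\]
Since $n\le nu$ and $2\eps\le L/2$, we have $r+s\le4\Psi_n(L)/\eps$. We use twice that $e^{-3L/2}=\delta^{3/2}\le\delta/2$.

\textit{The first $r$ rounds contain a hit.}
Let $F$ be the event that they do not. We show that $\Pr[F]\le\delta/2$.

Suppose $u=L$. The target always survives, so each round is a hit with probability at least $q/(2n)$, given the past. Hence $\Pr[F]\le e^{-\eps r/(2n)}\le e^{-3L/2}\le\delta/2$.

Suppose $u=n$, and let $N\sim\operatorname{Bin}(r,q)$ count the informative rounds among the first $r$. On $F$, each of them rejects the label of some survivor, so by Lemma~\ref{lem:split} it halves or empties a nonempty $S_g$. This can happen at most $n+1$ times to each group, and at most $n$ times to the target's group. Thus $F$ implies $N\le n(n+1)-1\le2n^2-1$. By Markov's inequality and $4<e^{3/2}$,
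\[
\Pr[F]\le2^{2n^2-1}\,\E2^{-N}
=\tfrac12\,4^{n^2}(1-q/2)^r
\le\tfrac12\,4^{n^2}e^{-3n^2/2-L}\le\delta/2.
\]

\textit{The next $s$ rounds remove every inaccurate survivor.}
After a hit, all survivors lie in the target's group, so they offer at most two labels at any instance. If a survivor $h$ has $h(x_t)\ne h^\star(x_t)$, the guess is one of these two labels, and in either case the answer removes $h$. Outside $F$, the learner can therefore fail only if some hypothesis of the target's group has risk above $\eps$ and agrees with $h^\star$ on $x_{r+1},\dots,x_{r+s}$. By a union bound, this event has probability at most $2^ne^{-\eps s}\le e^{-3L/2}\le\delta/2$. The total failure probability is at most $\delta$.
\end{proof}

\subsection{Collecting the Constants}\label{app:main}
\role{Only arithmetic remains.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. Let $m=\mB(\eps,\delta)$. The second bound of Proposition~\ref{prop:lower} reads $L\le32\eps m/3$. If $n\le5$, this already gives $\Psi_n(L)\le6L\le64\eps m$.

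If $n\ge6$, then $(n+1)2^{-n}\le\frac12e^{-n/4}$. Indeed, $14e^{3/2}<64$ settles $n=6$, and increasing $n$ by one multiplies the left side by at most $4/7<e^{-1/4}$. Also $\delta\le\frac12e^{-L/2}$. Hence $\delta+(n+1)2^{-n}\le e^{-u/4}$, and the first bound of Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:nu}
nu\le32\eps m.
\end{equation}
Adding $L\le32\eps m/3$ yields $\Psi_n(L)\le64\eps m$.
\end{proof}

\section{Recovering the Earlier Consequences}\label{app:recover}
\role{Theorem~\ref{thm:main} does not depend on this appendix. The dimension count is that of \citet[Appendix~E.1]{ZYW26}, included for completeness.}
\begin{proof}[Proof of Corollary~\ref{cor:recover}]
(i) We have $u\ge\ell\ln2>\ell/2$. By \eqref{eq:nu}, the integer $\mB(\eps,\delta)$ is strictly greater than $n\ell/(64\eps)$.

(ii) A witness consists of instances $x_1,\dots,x_d$, positive integers $N_1,\dots,N_d$, and a finite nonempty set $W$ of label vectors that the class realizes on these instances. For every $w\in W$ and every $i$, at least $N_i$ members of $W$ must differ from $w$ in coordinate $i$ alone. The bandit DS dimension is the largest value of $\sum_iN_i$ over witnesses \citep{HMMS26}.

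No $x_i$ can be the anchor, where only one label occurs. Each point of $V$ carries exactly $2n$ labels, so the best witness with $d=1$ has value $2n-1$. Now let $d\ge2$. Two vectors differing in one coordinate share a label at a point of $V$, so they come from the same group and differ by one bit flip. Hence every $N_i$ equals $1$, and $W$ is closed under all $d$ bit flips. One group then realizes $2^d$ vectors, which forces $d\le n\le2n-1$. This proves $B=2n-1$.

Finally take $n\ge2$ and $\delta=e^{-n}$. Then $B+L<3n$, while Theorem~\ref{thm:main} gives $\mB(\eps,\delta)\ge n^2/(64\eps)$. No constant $C$ works for all $n$.
\end{proof}

\end{document}
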